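# The Capacity Region of Gaussian Unicast Interference Networks on Trees to within a Gain-Independent Gap

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **We study scalar Gaussian interference networks whose graph of nonzero gains has no cycle, with any set of unicast messages on the links. We give a polytope that contains the capacity region and is achievable to within $\frac12(K_1+K_2+1)\log_2(8\Delta+18)$ bits per message. Here $K_1$ and $K_2$ count the transmitters and the receivers, and each receiver hears at most $\Delta$ transmitters. The gains and powers are arbitrary. Under a routing condition, the result extends to trees whose nodes are themselves degraded networks. This covers the Gaussian classes whose sum-rate capacity was found by Farsani, without his conditions on the interference strength. For classical interference channels on trees the region takes a simple explicit form, and the linear growth of the gap is unavoidable for this outer bound. Finally, if each receiver of a classical interference channel hears at most one interferer, we determine the capacity region to within half a bit per user, for any number of users and with cycles allowed.**

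# Contents

I. Introduction
II. On Multiple Access and Broadcast Structures in Layered Spaces
III. Tree Networks: The Capacity Region within a Constant Gap
IV. Classical Interference Channels: Explicit Bounds
Conclusion
Appendix
References

# I. INTRODUCTION

Farsani [1] found the sum-rate capacity of degraded interference networks with arbitrary message sets. He extended the result to generalized Z-networks, many-to-one networks and combinations of these, under conditions that limit the interference strength. For the entire capacity region he obtained outer bounds only. The Gaussian versions of these classes share one feature: their signals are added and copied along a tree. We show that this feature, with a condition on the routes of the messages, determines the entire capacity region up to a constant.

Such results are known for few topologies. Etkin, Tse and Wang [2] treated two users. Bresler, Parekh and Tse [3] treated two stars, the many-to-one and the one-to-many channels; see also [4]. Their gap for the many-to-one channel with $K$ interferers is $(2K+5)\log K$ bits per user. Zhou and Yu [5] treated the cyclic channel under weak or strong interference. Exact sum capacities are known in restricted regimes for stars [6]–[8] and chains [9]. For general graphs, the degrees of freedom depend on arithmetic properties of the gains [10], and a recent preprint reports that Gaussian network capacity is uncomputable [11]. To our knowledge, no constant-gap result was available for general trees.

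Our main result, Theorem 1, covers every network whose graph of nonzero gains is a forest, with arbitrary gains and an independent unicast message on each link. It also covers the trees of degraded networks in Definition 3. Its gap has the same order, $K\log K$, as that of [3] for a single star.

The outer bound develops the virtual degraded network of [1]. The sum of all the inputs is observed through a sequence of noise levels, as in the incremental channel of [12]. Each set of messages then has a *profile*, which records the information it contributes between consecutive levels.

For achievability, we turn the Gaussian network into a layered finite-field network, following [3], [13] and [14]. Scheduling the users separately in each layer is enough for stars, but it fails already for a chain of three users; compare [15]. The main step is to realize the relevant profiles of the outer bound exactly, by a linear code that mixes the layers. We construct such codes at a single node in Section II and join them along the tree in Section III.

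Section IV concerns classical interference channels (CICs). It gives an explicit region for trees, shows that the gap to our outer bound must grow linearly with the number of users, and proves a half-bit result for channels with at most one interferer per receiver.

Signals are real and logarithms are to base 2. We write $\psi(x)=\frac12\log(1+x)$ and $x^+=\max(x,0)$. Messages are independent and uniform, and encoders are deterministic. The capacity region $\mathcal C$ is the closure of the rates achievable with vanishing average error probability. For a rate tuple $\mathbf R$, the tuple $(\mathbf R-g)^+$ has entries $(R_m-g)^+$.

# II. ON MULTIPLE ACCESS AND BROADCAST STRUCTURES IN LAYERED SPACES

This section is linear algebra over an arbitrary field. A vector represents a signal, and its layers are numbered from the most significant to the least significant.

***Definition 1: Layered Spaces and Profiles***

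*A layered space is a finite-dimensional space $E$ with subspaces*
$$E=E^0\supseteq E^1\supseteq\dots\supseteq E^{r+1}=\{0\}.$$
*Its layer dimensions are $d_k=\dim(E^k/E^{k+1})$. For a subspace $U$, put*
$$\rho_k(U)=\dim(U+E^{k+1})-\dim E^{k+1},\qquad \lambda_k(U)=\rho_k(U)-\rho_{k-1}(U).$$
*The vector $(\lambda_0(U),\dots,\lambda_r(U))$ is the profile of $U$. An automorphism of $E$ is triangular if it maps every $E^k$ onto itself.*

Thus $\rho_k(U)$ is the dimension seen by a receiver that observes layers $0,\dots,k$. The number $\lambda_k(U)$ is the dimension of the image of $U\cap E^k$ in $E^k/E^{k+1}$. Triangular automorphisms preserve profiles. The following facts follow by counting dimensions.

1. A subspace $U$, layered by the spaces $U\cap E^k$, has layer dimensions $\lambda_k(U)$. Its subspaces have the same profiles in $U$ as in $E$.
2. The quotient $E/U$, layered by $(E^k+U)/U$, has layer dimensions $d_k-\lambda_k(U)$. If $V\supseteq U$, then $\lambda_k(V/U)=\lambda_k(V)-\lambda_k(U)$.
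3. The dual $E^*$, layered by $(E^{r+1-k})^\perp$, has layer dimensions $d_{r-k}$. Moreover, $\lambda_k(U^\perp)=d_{r-k}-\lambda_{r-k}(U)$.

The first lemma is a standard form of the Bruhat decomposition.

***Lemma 1)*** *Let $U_1\subseteq\dots\subseteq U_s$ and $U'_1\subseteq\dots\subseteq U'_s$ be subspaces of $E$ such that $U_l$ and $U'_l$ have the same profile for every $l$. Then a single triangular automorphism maps every $U_l$ onto $U'_l$.*

*Proof of Lemma 1)* Append $U_{s+1}=E$. For each $k$, the images of the spaces $U_l\cap E^k$ form a chain in $E^k/E^{k+1}$. Choose a basis adapted to this chain, and lift each basis vector to $U_l\cap E^k$ with $l$ as small as possible. This gives a basis $\{e_{k,h}:1\le h\le d_k\}$ of $E$ with
$$E^k=\operatorname{span}\{e_{k',h}:k'\ge k\},\qquad U_l=\operatorname{span}\{e_{k,h}:h\le\lambda_k(U_l)\}.\tag{1}$$
The second equality holds because the listed vectors lie in $U_l$ and there are $\dim U_l$ of them. Do the same for the other chain, and map one basis to the other. ■

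## II.A) The Multiple Access Structure

We first determine how a new signal can be added to a given one.

***Lemma 2)*** *Let $V\subseteq E$ have profile $(v_k)$. Let $(x_k)$ and $(z_k)$ be nonnegative integer vectors such that, for all $k$,*
$$\max(v_k,x_k)\le z_k\le d_k,\qquad \sum_{l\le k}z_l\le\sum_{l\le k}(v_l+x_l).\tag{2}$$
*Then there is a subspace $U$ of profile $(x_k)$ such that $V+U$ has profile $(z_k)$.*

*Proof of Lemma 2)* Take a basis as in (1) for $V$. Call $e_{k,h}$ *old* if $h\le v_k$ and *new* if $v_k<h\le z_k$. Layer $k$ has $y_k=z_k-v_k$ new vectors. Take $\min(x_k,y_k)$ of them as generators of $U$, and mark further vectors as follows.

- If $x_k>y_k$, mark $x_k-y_k$ old vectors of layer $k$ as *carriers*. There are enough because $x_k\le z_k$.
- If $y_k>x_k$, mark the remaining $y_k-x_k$ new vectors of layer $k$ as *passengers*.

By (2), layers $0,\dots,k$ contain at least as many carriers as passengers, and no layer contains both. Hence each passenger can be assigned its own carrier in a strictly earlier layer. For each carrier, add one generator: the carrier plus its passenger, or the carrier alone if it has none.

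The generators have distinct leading basis vectors, and $x_k$ of these are in layer $k$. So $U$ has profile $(x_k)$. The space $V+U$ is spanned by all old and new vectors, so it has profile $(z_k)$. ■

***Definition 2: Admissible Systems***

*Let $\Omega$ be a finite set. Integer-valued set functions $f_0,\dots,f_r$ on $\Omega$ are admissible for $E$ if, for every $k$, the function $f_k$ is nondecreasing, $f_k(\emptyset)=0$, $f_k(\Omega)\le d_k$, and $F_k=f_0+\dots+f_k$ is submodular. Subspaces $(U_m)_{m\in\Omega}$ realize a set $A\subseteq\Omega$ if $U(A)=\sum_{m\in A}U_m$ has profile $f(A)=(f_0(A),\dots,f_r(A))$.*

***Proposition 1)*** *Let $\Omega$ be linearly ordered and partitioned into groups. For every admissible system, there are subspaces with $\dim U_m\le F_r(\{m\})$ that realize every initial segment of $\Omega$ and every initial segment of every group.*

*Proof of Proposition 1)* Choose the subspaces in order. Let $B$ be the set of predecessors of $m$, and let $A\subseteq B$ consist of those in the group of $m$. Both sets are already realized. Apply Lemma 2 in $E/U(A)$, with $V=U(B)/U(A)$ and
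$$v=f(B)-f(A),\qquad x=f(A\cup\{m\})-f(A),\qquad z=f(B\cup\{m\})-f(A).$$
The first condition in (2) follows from monotonicity, and the second from submodularity. Lift the resulting subspace to a subspace $U_m\subseteq E$ of the same dimension. Then $A\cup\{m\}$ and $B\cup\{m\}$ are realized, and
$$\dim U_m=F_r(A\cup\{m\})-F_r(A)\le F_r(\{m\}).\qquad ■$$

## II.B) The Broadcast Structure

At a broadcasting transmitter, what matters is the signal that remains after a receiver's own messages are removed. We call a final segment of an ordered set, possibly empty, a *tail*.

***Proposition 2)*** *In the setting of Proposition 1, suppose also that $F_r$ is additive. Then there are subspaces that realize $\Omega\setminus G$ for every tail $G$ of every group.*

*Proof of Proposition 2)* Choose $U\subseteq E$ with profile $f(\Omega)$, and define
$$f_k^*(G)=f_{r-k}(\Omega)-f_{r-k}(\Omega\setminus G).$$
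These functions vanish at $\emptyset$, are nondecreasing, and are bounded by the layer dimensions of $U^*$. With $F_{-1}=0$, their partial sums are
$$F_k^*(G)=F_r(G)-F_{r-k-1}(\Omega)+F_{r-k-1}(\Omega\setminus G),$$
which are submodular. So the system $f^*$ is admissible for $U^*$.

Apply Proposition 1 with the order reversed. We get subspaces $V_m\subseteq U^*$, with $\dim V_m\le F_r(\{m\})$, that realize $\Omega$ and all tails of groups. They span $U^*$, whose dimension is $\sum_mF_r(\{m\})$. Hence $U^*=\bigoplus_mV_m$. Let $U=\bigoplus_mU_m$ be the dual decomposition. Then $U(\Omega\setminus G)=V(G)^\perp$, which has profile $f(\Omega\setminus G)$ by Fact 3. ■

# III. TREE NETWORKS: THE CAPACITY REGION WITHIN A CONSTANT GAP

As in [1], there are $K_1$ transmitters with positive average power constraints, $K_2$ receivers, and a finite message set $\mathbb M$. Each message is known to a nonempty set of transmitters and requested by a nonempty set of receivers.

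***Definition 3: Tree Networks***

*Let $T$ be a forest with directed links. Every transmitter and every receiver is attached to one node of $T$. The signal at node $w$, and the output of a receiver $j$ attached to $w$, are*
$$S_w=\sum_{i\text{ at }w}\gamma_iX_i+\sum_{v\to w}g_{vw}S_v,\qquad Y_j=\beta_jS_w+Z_j,$$
*where all coefficients are nonzero and $Z_j$ is white Gaussian noise. The messages satisfy two conditions.*

**(T1)** *All transmitters of a message are at one node, its origin. All its receivers are at one node, its destination. A directed path, possibly of length zero, leads from the origin to the destination. This path is the route of the message.*

**(T2)** *Every node is of one of two kinds. At a merging node, all routes that contain the node have the same destination. A broadcast node has no incoming link, no receiver and exactly one transmitter. A node of both kinds is treated as merging.*

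***Example 1;***

(a) Let $Y_j=\sum_ia_{ji}X_i+Z_j$, where the bipartite graph of nonzero gains is a forest. Give every transmitter and every receiver its own node. Any set of unicast messages on the links satisfies (T1) and (T2).

(b) A Gaussian degraded network with nonzero gains has a rank-one gain matrix. It is a tree network with a single node, for any message set.

(c) The Gaussian networks that satisfy (113), (117) or (121) of [1], with nonzero direct gains, are tree networks in which every route is a single node. These are the generalized Z-networks, the many-to-one networks and their combinations. Definition 3 keeps the proportionality of gains that those conditions imply. It drops their bounds on the sizes of the gains.

Since $T$ is a forest, there are nonzero numbers $\pi_v$ with $g_{vw}=\pi_w/\pi_v$ on every link. After rescaling the inputs and outputs, the network becomes
$$Y_j=\sum_{i\text{ heard by }j}X_i+Z_j,\qquad Z_j\sim\mathcal N(0,N_j),\qquad \mathbb E[X_i^2]\le P_i.\tag{3}$$
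Here $j$ *hears* $i$ if a directed path, possibly of length zero, leads from the node of $i$ to that of $j$. We work with (3) from now on. Let $\Delta$ be the largest number of transmitters heard by one receiver, and put
$$c=\tfrac12\log(8\Delta+18).$$

Let $\mathbb M_v$ be the set of messages whose origin is $v$ or an ancestor of $v$. For a message $m$, let $N_m$ be the largest noise variance among its receivers, and let $P_m$ be the largest power among its transmitters. For $A\subseteq\mathbb M$, put $P(A)=(\sum_i\sqrt{P_i})^2$, where the sum is over the transmitters that know a message in $A$.

***Definition 4: The Region $\mathfrak R$***

*Let $t_0>\dots>t_J$ be the distinct values among all $P_i$ and $N_j$, and put $L_k=\frac12\log(t_{k-1}/t_k)$. A nonnegative tuple $\mathbf R$ belongs to $\mathfrak R$ if there are real set functions $F_0,\dots,F_J$ on $\mathbb M$, vanishing at $\emptyset$, such that:*

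**(R1)** *Every $F_k$ is submodular, and $f_0=F_0$ and $f_k=F_k-F_{k-1}$ are nondecreasing set functions.*

**(R2)** *$f_k(\mathbb M)\le L_k$ for $1\le k\le J$.*

**(R3)** *$F_k(A)\le\psi(P(A)/t_k)$ for all $k$ and $A$.*

**(R4)** *$R_m\le F_k(\mathbb M_v)-F_k(\mathbb M_v\setminus\{m\})$, where $v$ is the destination of $m$ and $t_k=N_m$.*

These are finitely many linear inequalities, so $\mathfrak R$ is a polytope.

***Lemma 3)*** *For every tree network, $\mathcal C\subseteq\mathfrak R$.*

*Proof of Lemma 3)* Take a code of length $n$ with messages $W=(W_m)$. Let $Y^{(k)}$ be $\sum_iX_i^n$ plus white Gaussian noise of variance $t_k$. Couple the noises so that $W\to Y^{(J)}\to\dots\to Y^{(0)}$ is a Markov chain. Define
$$F_k(A)=\tfrac1nI(W_A;Y^{(k)}\mid W_{A^c}).\tag{4}$$

The messages are independent, so $I(W_B;Y^{(k)})=H(W_B)-H(W_B\mid Y^{(k)})$ is supermodular in $B$. Therefore $nF_k(A)=I(W;Y^{(k)})-I(W_{A^c};Y^{(k)})$ is submodular and nondecreasing in $A$. For $k\ge1$, the Markov chain gives
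$$nf_k(A)=h(Y^{(k)}\mid Y^{(k-1)},W_{A^c})-h(Y^{(k)}\mid Y^{(k-1)},W),$$
which is nondecreasing in $A$. This proves (R1). Next,
$$nf_k(\mathbb M)=nL_k+h(Y^{(k)})-h(Y^{(k-1)})\le nL_k,$$
which is (R2). Given $W_{A^c}$, only the transmitters counted in $P(A)$ have random inputs. The sum of those inputs has average power at most $P(A)$, which gives (R3).

Let $j$ be a receiver of $m$ with $N_j=N_m=t_k$, attached to node $v$. By (T1), the inputs heard by $j$ depend only on the messages in $\mathbb M_v$, and the other inputs depend only on the other messages. Hence
$$n\big[F_k(\mathbb M_v)-F_k(\mathbb M_v\setminus\{m\})\big]=I(W_m;Y^{(k)}\mid W_{\mathbb M_v^c})=I(W_m;Y_j^n).$$
Fano's inequality gives (R4) up to a vanishing term. The functions are bounded by (R3), so we may pass to a convergent subsequence. ■

We turn to achievability. Fix an order of $\mathbb M$ in which $N_m$ is nondecreasing. Let $D_v$ be the set of messages whose route contains $v$. For a link $v\to w$, let $D_{vw}=D_w\cap\mathbb M_v$. Paths in a forest are unique, so $D_{vw}$ is the set of messages whose route uses this link. The *required sets* of a node $v$ are as follows.

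- If $v$ is merging: $\mathbb M_v\setminus G$ for every tail $G$ of $D_v$, and $\{m\}$ for every $m$ that originates at $v$.
- If $v$ is a broadcast node: $\mathbb M_v\setminus G$ for every link $v\to w$ and every tail $G$ of $D_{vw}$.

At a merging node, $D_{vw}$ is either empty or equal to $D_v$. So for both kinds of node, the sets
$$\mathbb M_v\setminus G,\qquad G\text{ a tail of }D_{vw},\tag{5}$$
form a chain of required sets of $v$.

***Lemma 4)*** *Consider a tree network and an admissible system on $\mathbb M$ with $F_r$ additive. There are subspaces $(U_m)$ that realize the required sets of all nodes simultaneously.*

*Proof of Lemma 4)* Process the nodes so that each comes after its ancestors. We maintain subspaces for the messages that originate at processed nodes, realizing the required sets of all processed nodes.

At a broadcast node $v$, the sets $D_{vw}$ partition $\mathbb M_v$, and none of these messages has a subspace yet. Proposition 2 supplies the subspaces.

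Now let $w$ be a merging node with parents $v_1,\dots,v_s$. Since $T$ is a forest, $\mathbb M_w$ is the disjoint union of the sets $\mathbb M_{v_l}$ and the singletons of the messages that originate at $w$. Use these as groups. Order $\mathbb M_w$ by putting $\mathbb M_w\setminus D_w$ first, followed by $D_w$ in the fixed order. Proposition 1 gives a local model $(U'_m)_{m\in\mathbb M_w}$. It realizes the required sets of $w$ and the chain (5) of every incoming link.

The existing subspaces realize the same chains. By Lemma 1, for each $l$ there is a triangular automorphism $\phi_l$ with $\phi_lU(A)=U'(A)$ for all $A$ in the chain of the link $v_l\to w$. The parents lie in different components of $T-w$. Apply $\phi_l$ to every existing subspace whose message originates in the component of $v_l$.

A processed node and all its ancestors lie in one component of $T-w$, because $w$ has not been processed. So the subspaces in any of its required sets are all moved by the same automorphism, or are not moved at all. These sets remain realized.

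Finally, put $U_m=U'_m$ for the messages that originate at $w$. If $G$ is a tail of $D_w$, then $G\cap\mathbb M_{v_l}$ is a tail of $D_{v_lw}$. Thus $\mathbb M_w\setminus G$ is a union of one set from each incoming chain and some singletons originating at $w$. It follows that $U(\mathbb M_w\setminus G)=U'(\mathbb M_w\setminus G)$, so the required sets of $w$ are realized. ■

The next lemma is a layered form of compute-and-forward [14]; see also [3].

***Lemma 5)*** *Consider (3). Let $t_0>\dots>t_J>0$ be arbitrary, and put $L_k=\frac12\log(t_{k-1}/t_k)$. There is a prime $p$ with the following property. For a positive integer $\nu$, put*
$$n=\lceil\nu\log p\rceil,\qquad b_k=\lfloor\nu(L_k-c)^+\rfloor.$$
*Let transmitter $i$ hold random vectors $w_{ik}\in\mathbb F_p^{b_k}$, $1\le k\le J$, with $w_{ik}=0$ whenever $t_{k-1}>P_i$. Then there is a length-$n$ scheme, meeting the power constraints, in which every receiver $j$ recovers $\sum_{i\text{ heard by }j}w_{ik}$ for all $k$ with $t_k\ge N_j$. Its error probability tends to zero as $\nu\to\infty$.*

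*Proof of Lemma 5)* See the Appendix. ■

Put $O_m=\{m\}$ if the origin of $m$ is a merging node, and $O_m=\mathbb M_v$ if it is a broadcast node $v$. In both cases $O_m$ is a required set that contains $m$.

***Lemma 6)*** *Consider a tree network. Let $t_0>\dots>t_J>0$ be arbitrary, and let $F_0,\dots,F_J$ vanish at $\emptyset$ and satisfy (R1). For each message $m$, with destination $v$, choose indices $\kappa$ and $\eta$ with $t_\kappa\ge N_m$ and $t_\eta\le P_m$. Then the following rates form a point of $\mathcal C$:*
$$\Big[F_\kappa(\mathbb M_v)-F_\kappa(\mathbb M_v\setminus\{m\})-F_\eta(O_m)-\sum_{k=1}^J\big(f_k(\mathbb M)-(L_k-c)^+\big)^+\Big]^+.\tag{6}$$

*Proof of Lemma 6)* The assumptions on $F$ define a rational polyhedral cone, and (6) is continuous in $F$. So we may assume that $F$ is rational. Let $\nu$ be a multiple of all the denominators. Append a last layer by putting $F_{J+1}(A)=|A|F_J(\mathbb M)$. This function is additive, and $F_{J+1}-F_J$ is nondecreasing.

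Take $p$ from Lemma 5, and let $E=E_0\oplus\dots\oplus E_{J+1}$ over $\mathbb F_p$, with $d_k=\dim E_k=\nu f_k(\mathbb M)$ and $E^k=\bigoplus_{l\ge k}E_l$. Apply Lemma 4 to the system $\nu f$. For $1\le k\le J$, fix a subspace $E'_k\subseteq E_k$ of dimension $\min(d_k,b_k)$, and embed it in $\mathbb F_p^{b_k}$.

*Codebooks.* The destination $v$ of $m$ is a merging node, and $D_v$ is the set of messages destined for $v$. Let $B_m$ be $\mathbb M_v$ without the messages of $D_v$ that come after $m$. Both $B_m$ and $B_m\setminus\{m\}$ are realized. Choose a maximal subspace of $U_m$ that meets
$$U(B_m\setminus\{m\})+E^{\kappa+1}\tag{7}$$
only in zero. Its dimension is $\nu[F_\kappa(B_m)-F_\kappa(B_m\setminus\{m\})]$. By submodularity, this is at least $\nu[F_\kappa(\mathbb M_v)-F_\kappa(\mathbb M_v\setminus\{m\})]$.

Restrict this subspace twice. First intersect it with $E^{\eta+1}$, which costs at most $\rho_\eta(U_m)\le\nu F_\eta(O_m)$ dimensions. Then require the component in layer $k$ to lie in $E'_k$ for $1\le k\le J$, which costs at most $\sum_{k=1}^J(d_k-b_k)^+$ dimensions. Message $m$ is a vector $u_m$ in the remaining subspace.

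*Encoding.* Assign each message to its strongest transmitter. Each transmitter adds the vectors assigned to it and sends layers $1,\dots,J$ of the sum by Lemma 5. This is allowed, because $u_m$ vanishes in layers $0,\dots,\eta$, and $t_{k-1}\le P_m$ for $k>\eta$.

*Decoding.* A receiver $j$ at $v$ learns $\sum_{m\in\mathbb M_v}u_m$ modulo $E^{k+1}$ whenever $t_k\ge N_j$. It decodes the messages of $D_v$ in reverse order and stops once it has all that it wants. Every message $m$ that it meets has $N_m\ge N_j$. After subtracting the later messages, it therefore knows $u_m$ modulo (7), and this determines $u_m$.

Letting $\nu\to\infty$ gives (6). ■

***Theorem 1) Information Flow in Tree Networks***

*For every tree network of Definition 3, with arbitrary gains and powers, $\mathcal C\subseteq\mathfrak R$. Conversely, if $\mathbf R\in\mathfrak R$ and $R_{\max}=\max_mR_m$, then $(\mathbf R-g)^+\in\mathcal C$, where*
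$$g=\min\Big\{(K_1+K_2+1)\,c,\ \ 4c+\sqrt{8cR_{\max}}\Big\},\qquad c=\tfrac12\log(8\Delta+18).\tag{8}$$
*In particular, this holds for every scalar Gaussian network whose graph of nonzero gains is a forest, with any set of unicast messages on its links.*

*Proof of Theorem 1)* The converse is Lemma 3. Let $F$ certify that $\mathbf R\in\mathfrak R$.

For the first gap, use Lemma 6 with the thresholds of Definition 4, $t_\kappa=N_m$ and $t_\eta=P_m$. A message has at most $\Delta$ transmitters, so (R3) gives
$$F_\eta(O_m)\le\psi(\Delta^2)\le2c.$$
By (R2), the sum in (6) is at most $Jc\le(K_1+K_2-1)c$. Together with (R4), this gives the first term of (8).

For the second gap, define $F^{(t)}$ for $0<t\le t_0$ as follows. It equals $F_k$ at $t=t_k$, is affine in $\log t$ between thresholds, and is constant below $t_J$. Each $F^{(t)}$ is submodular. For $t<t'$, the set function $F^{(t)}-F^{(t')}$ is nondecreasing and at most $\frac12\log(t'/t)$.

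Fix $L\ge c$. Take new thresholds $t'_k=4^{-kL}t_0$, stopping at the first one that is at most $t_J$. Apply Lemma 6 to the functions $(1-c/L)F^{(t'_k)}$. The sum in (6) now vanishes. Rounding $N_m$ up to a threshold costs at most $L$, and so does rounding $P_m$ down. Hence message $m$ gets rate at least
$$(1-c/L)(R_m-2L-2c)\ge R_m-cR_{\max}/L-2L-2c.$$
The choice $L=c+\sqrt{cR_{\max}/2}$ gives the second term of (8). ■

***Remarks 1:***

1. The first gap in (8) does not depend on the gains or the powers. The second does not depend on the size of the network, once $\Delta$ and $R_{\max}$ are given.
2. Within a node, the decoding order is the successive order of [1]. Between nodes, no ordering of the receivers is assumed.

# IV. CLASSICAL INTERFERENCE CHANNELS: EXPLICIT BOUNDS

In a $K$-user CIC, transmitter $j$ has one message, for receiver $j$, and the direct gains are nonzero. Let $\mathcal I_j$ be the set of users that interfere at receiver $j$.

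## IV.A) Interference Channels on Trees

Suppose that the bipartite graph of nonzero gains is a forest. Use the form (3) and the thresholds of Definition 4, and define $\kappa_j$ by $t_{\kappa_j}=N_j$. Let $\mathfrak R^\circ$ be the set of nonnegative rates with $R_j\le\sum_{k=1}^Jx_{jk}$, where
$$0\le x_{jk}\le L_k,\qquad x_{jk}=0\ \text{ unless }\ N_j\le t_k<t_{k-1}\le P_j,\tag{9}$$
$$\sum_{k=h}^{\kappa_j}\Big(x_{jk}+\max_{i\in\mathcal I_j}x_{ik}\Big)\le\sum_{k=h}^{\kappa_j}L_k,\qquad 1\le h\le\kappa_j.\tag{10}$$
An empty maximum is zero. The maximum expresses the alignment of the interferers. The sum allows the desired signal to overlap the interference in one layer if there is room in the visible layers below it.

***Theorem 2)*** *Consider a Gaussian CIC whose graph of nonzero gains is a forest. If $\mathbf R\in\mathcal C$, then $(\mathbf R-\frac12)^+\in\mathfrak R^\circ$. Moreover, $\mathfrak R^\circ\subseteq\mathfrak R$, so every point of $\mathfrak R^\circ$ is achievable to within the gap (8).*

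*Proof of Theorem 2)* Take the limiting functions (4) of a sequence of codes for $\mathbf R$. They also satisfy $F_k(\{j\})\le R_j$. With $\kappa=\kappa_j$, condition (R4) therefore gives
$$F_\kappa(\mathcal I_j\cup\{j\})\ge F_\kappa(\mathcal I_j)+F_\kappa(\{j\}).$$
At index $h-1$, submodularity gives the reverse inequality. Subtracting and using (R2), we get
$$\sum_{k=h}^\kappa\big[f_k(\{j\})+f_k(\mathcal I_j)\big]\le\sum_{k=h}^\kappa L_k.$$
Put $x_{jk}=f_k(\{j\})$ in the layers that (9) allows, and $x_{jk}=0$ elsewhere. Monotonicity of $f_k$ gives (10). By (R3), $F_k(\{j\})\le\frac12$ whenever $t_k\ge P_j$. Hence $\sum_kx_{jk}\ge R_j-\frac12$.

For the inclusion, let $x$ satisfy (9) and (10). Take a layered space with $d_0=0$ and $d_k=\lceil\nu L_k\rceil$ for $1\le k\le J$. Choose subspaces $U_i$ with profiles $x'_{ik}=\lfloor\nu x_{ik}\rfloor$. We adjust them for one receiver $j$ at a time.

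Fix a basis adapted to the layers. For $i\in\mathcal I_j$, let $U'_i$ be spanned by the first $x'_{ik}$ basis vectors of each layer $k$. The sum $V$ of these spaces has profile $v_k=\max_{i\in\mathcal I_j}x'_{ik}$. Define
$$Q_0=0,\qquad Q_k=\min\Big\{Q_{k-1}+d_k,\ \sum_{l\le k}(v_l+x'_{jl})\Big\},\qquad z_k=Q_k-Q_{k-1}.$$
Then $\min(d_k,v_k+x'_{jk})\le z_k\le d_k$, so (2) holds. Unrolling the recursion and using (10) gives $Q_\kappa=\sum_{l\le\kappa}(v_l+x'_{jl})$ for $\kappa=\kappa_j$. Lemma 2 thus supplies $U'_j$, of profile $(x'_{jk})$, with
$$\rho_\kappa(V+U'_j)-\rho_\kappa(V)=\sum_kx'_{jk}.$$

Delete receiver $j$ from the graph. For each transmitter $i$ that it hears, take a triangular automorphism that maps $U_i$ to $U'_i$, and apply it to the whole component of $i$. The transmitters heard by any other receiver lie in a single component, so earlier adjustments are preserved.

At the end, the functions $F_k(A)=\rho_k(U(A))/\nu$ satisfy (R1). They satisfy (R2)–(R4) up to $J/\nu$; for (R3), note that $U_i$ vanishes in the layers above $P_i$. Let $\nu\to\infty$. ■

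If all $P_i$ and $N_j$ are fixed powers of one growing parameter, then $\mathfrak R^\circ$ scales with the logarithm of that parameter. Theorem 2 therefore gives the exact generalized degrees-of-freedom region of every CIC on a forest.

***Example 2;***

Consider the chain $Y_1=X_1+Z_1$, $Y_2=X_1+X_2+Z_2$, $Y_3=X_2+X_3+Z_3$, with
$$P_1=P_2=16^L,\qquad P_3=N_1=4^L,\qquad N_2=N_3=1.$$
There are two layers of thickness $L$. Users 1 and 2 compete for the upper layer, and users 2 and 3 for the lower one. Scheduling each layer separately gives a sum rate of $2L$.

However, $x_1=x_2=(L,0)$ and $x_3=(0,L)$ satisfy (9) and (10), so $(L,L,L)\in\mathfrak R^\circ$. The corresponding layered inputs are $(u_1,u_1)$, $(u_2,0)$ and $(0,u_3)$. User 1 repeats its message below its own noise floor, where receiver 2 can read it.

## IV.B) The Order of the Gap

For bounded $\Delta$, the first gap in (8) is linear in the number of users. No coding scheme can improve this order relative to $\mathfrak R$ or $\mathfrak R^\circ$.

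***Proposition 3)*** *For every $K$ divisible by 6, there is a $K$-user CIC on a tree, with $\Delta=3$, and a point $\mathbf R\in\mathfrak R^\circ$, such that $(\mathbf R-g)^+\in\mathcal C$ with $g\ge0$ forces $g\ge K/48-1$.*

*Proof of Proposition 3)* See the Appendix. ■

## IV.C) Channels with One Interferer per Receiver

The loss in Proposition 3 comes from adding two aligned interferers. Without such additions the gap is an absolute constant, even if the graph has cycles. Consider
$$Y_j=X_j+a_jX_{\iota(j)}+Z_j,\qquad Z_j\sim\mathcal N(0,1),\qquad\mathbb E[X_j^2]\le P_j,\tag{11}$$
where $\iota(j)\ne j$ and $a_j\ne0$. The interference term may also be absent. This class contains the two-user, one-to-many, chain and cyclic channels.

Put $\mathcal T_i=\{\infty\}\cup\{a_j^{-2}:\iota(j)=i\}$ and $\sigma_i(t)=\min(t,P_i)$. Let $\mathfrak R^1$ be the set of tuples $(q_1(\infty),\dots,q_K(\infty))$, where the functions $q_i:\mathcal T_i\to[0,\infty)$ are nondecreasing and satisfy
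$$q_j(t)+q_i(t')-q_i(\tau)\le\psi\big(\sigma_j(t)+a_j^2\sigma_i(t')\big),\qquad i=\iota(j),\quad\tau=a_j^{-2},\tag{12}$$
for every $j$, every $t\in\mathcal T_j$ and every $t'\in\mathcal T_i$ with $t'\ge\tau$. If receiver $j$ has no interferer, the terms that involve $i$ are omitted.

***Theorem 3)*** *For every channel (11), with any number of users and arbitrary gains and powers, $\mathcal C\subseteq\mathfrak R^1$. Conversely, $\mathbf R\in\mathfrak R^1$ implies $(\mathbf R-\frac12)^+\in\mathcal C$.*

*Proof of Theorem 3)* The converse uses independent noisy copies of the inputs, as in [16]. Let $X_i^{(t)}$ be $X_i^n$ plus fresh white Gaussian noise of variance $t$, and let it be constant for $t=\infty$. Put $q_i(t)=H(W_i\mid X_i^{(t)})/n$. Fano's inequality gives
$$nR_j+n\big(R_i-q_i(\tau)\big)\le I(X_j^n,X_i^n;Y_j^n)+o(n).$$
Given $X_j^{(t)}$ and $X_i^{(t')}$, the two inputs have uncorrelated estimation errors, of powers at most $\sigma_j(t)$ and $\sigma_i(t')$. Adding these two observations to the output therefore gives
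$$\tfrac1nI(X_j^n,X_i^n;Y_j^n)\le R_j-q_j(t)+R_i-q_i(t')+\psi\big(\sigma_j(t)+a_j^2\sigma_i(t')\big).$$
This proves (12) in the limit.

For achievability, put $\hat q_i=(q_i-\frac12)^+$. List $\mathcal T_i$ as $\infty=s_0>\dots>s_l$, and set $s_{l+1}=0$ and $\hat q_i(0)=0$. Transmitter $i$ uses a Gaussian superposition code with parts $h=0,\dots,l$. Part $h$ has rate $\hat q_i(s_h)-\hat q_i(s_{h+1})$ and power $\sigma_i(s_h)-\sigma_i(s_{h+1})$. Its codeword is drawn independently for every value of parts $0,\dots,h$. This extends the power split of [2] to several victims.

Receiver $j$ treats the interfering parts with $s_h\le\tau$ as noise. Their received power is $a_j^2\sigma_i(\tau)\le1$. It looks for the unique message of user $j$ that is jointly typical with the output for some value of the other interfering parts.

Consider the wrong candidates whose first error for user $j$ is in the part with $s_h=t$, and whose first error for user $i$ is in the part with $s_h=t'$. Put $t'=\tau$ if there is no error for user $i$. By the packing lemma [17], these candidates cause vanishing error probability if
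$$\hat q_j(t)+\hat q_i(t')-\hat q_i(\tau)<\psi\big(\sigma_j(t)+a_j^2\sigma_i(t')\big)-\psi\big(a_j^2\sigma_i(\tau)\big).\tag{13}$$
Such candidates exist only if $\hat q_j(t)>0$, and then $\hat q_j(t)=q_j(t)-\frac12$. Also $\hat q_i(t')-\hat q_i(\tau)\le q_i(t')-q_i(\tau)$, and the last term of (13) is at most $\frac12$. So (12) gives (13) with weak inequality. An arbitrarily small proportional reduction of the rates makes it strict and leaves room for the usual power back-off. ■

Half a bit per real dimension is the two-user gap of [2]. In comparison, the one-to-many gap of [3] grows with $K$, and the cyclic gap of [5] assumes weak interference.

# CONCLUSION

We determined, to within a gain-independent gap, the capacity region of every scalar Gaussian interference network on a forest with unicast messages, and of the trees of degraded networks in Definition 3. The outer bound records how much each set of messages contributes to each layer of one virtual degraded network. Linear codes realize these contributions at each node, and the absence of cycles allows the local codes to be joined.

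These results are approximations, not exact capacity regions. Theorem 1 does not cover cycles, messages shared by transmitters at different nodes, or multicast to different nodes. By Proposition 3, a gap independent of both the gains and the number of users on all trees would need a finer outer bound.

# APPENDIX

- ***Proof of Lemma 5***

Let $\alpha_k$ be the power of two with $t_k\le\alpha_k^2<4t_k$. Call layer $k$ *active* if $L_k>c$. The other layers carry nothing. Since $c>1$, the amplitudes $\alpha_{k-1}$ of the active layers are distinct powers of two.

For each active layer, draw a uniform $n\times b_k$ matrix $G_k$ over $\mathbb F_p$, common to all transmitters. Draw independent dithers $\xi_{ik}$, uniform on $[0,1)^n$. Let $V_{ik}\in[-\frac12,\frac12)^n$ be $G_kw_{ik}/p+\xi_{ik}$ reduced modulo $\mathbb Z^n$. Transmitter $i$ sends
$$X_i^n=\sum_{k\text{ active},\ t_{k-1}\le P_i}\alpha_{k-1}V_{ik}.$$
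The vectors $V_{ik}$ are independent and uniform, and they are independent of the data and the matrices. So the entries of $X_i^n$ are i.i.d., with mean zero and variance at most $\frac43\cdot\frac{4P_i}{12}<P_i$. The power constraint fails with vanishing probability. In that case the transmitter sends zero, and we count an error.

Receiver $j$ decodes the active layers in increasing order of $k$. Write $s_k=\sum_iw_{ik}$, where sums over $i$ run over the heard transmitters that use the layer. Suppose that the earlier sums $s_l$ are known. Then $\sum_iV_{il}$ is known modulo $\mathbb Z^n$. Since $\alpha_{l-1}/\alpha_{k-1}$ is an integer, the receiver can compute
$$G_ks_k/p+\tilde Z\pmod{\mathbb Z^n},\qquad \tilde Z=\frac1{\alpha_{k-1}}\Big(Z_j^n+\sum_{l>k\text{ active}}\alpha_{l-1}\sum_iV_{il}\Big).$$
If $t_k\ge N_j$, the entries of $\tilde Z$ are i.i.d., with mean zero and variance at most $4^{-L_k}(1+4\Delta/9)$. Because $2\pi e(1+4\Delta/9)<8\Delta+18=4^c$, we can choose numbers $\sigma_k>0$ and a prime $p$ such that, for all active $k$,
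$$4^{-L_k}(1+4\Delta/9)<\sigma_k^2,\qquad 2\pi e\Big(\sigma_k+\frac1{2p}\Big)^2<4^{c-L_k}.\tag{A1}$$

The decoder looks for the unique $s$ such that its observation minus $G_ks/p$ lies, modulo $\mathbb Z^n$, in the ball of radius $\sigma_k\sqrt n$. The correct value passes this test with probability tending to one.

For $s\ne s_k$, the vector $G_k(s_k-s)$ is uniform on $\mathbb F_p^n$ and independent of $\tilde Z$. So, given $\tilde Z$, the value $s$ passes with probability at most $p^{-n}$ times the number of points of $\tilde Z+p^{-1}\mathbb Z^n$ in the ball. The cubes of side $1/p$ centered at these points are disjoint and lie in the ball of radius $(\sigma_k+\frac1{2p})\sqrt n$. That ball has volume at most $[2\pi e(\sigma_k+\frac1{2p})^2]^{n/2}$, which therefore bounds the probability.

There are at most $p^{b_k}\le2^{n(L_k-c)}$ candidates. By (A1), the union bound tends to zero. The error probability, averaged over the matrices and dithers, thus tends to zero, and some fixed choice does at least as well. ■

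- ***Proof of Proposition 3***

Let $K=6s$ and $w=4s$. All gains are one and all powers are $4^{2sw}$. Users 1, 2 and 3 have unit noise variance, with $\mathcal I_1=\mathcal I_2=\emptyset$ and $\mathcal I_3=\{1,2\}$. For each $u\in\{1,2,3\}$ and $1\le r<2s$, add a *probe* user whose receiver has noise variance $4^{rw}$ and has $u$ as its only interferer. This gives $6s$ users on a tree, with $\Delta=3$.

Call the layer between $4^{(r-1)w}$ and $4^{rw}$ *slab* $r$, for $1\le r\le2s$. Users 1 and 2 fill the even slabs, and user 3 fills the odd slabs. Each probe fills the slabs above its noise level that its interferer leaves empty. This allocation satisfies (9) and (10).

Let $\varphi_u(r)$ be $w$ times the number of slabs of index greater than $r$ that $u$ fills. Then $\varphi_1(r)+\varphi_3(r)=(2s-r)w$. The first three users have rate $sw$, and probe $(u,r)$ has rate $(2s-r)w-\varphi_u(r)$. This is the point $\mathbf R$.

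Suppose that $(\mathbf R-g)^+\in\mathcal C$. For $\ell\in\{0,\frac12,\dots,2sw\}$, let $I_A(\ell)$ be the limit of (4) at noise variance $4^\ell$, along a subsequence of codes. As in Lemma 3, these functions satisfy (R1) and (R2).

At probe $(u,r)$, Fano's inequality and the power constraints show that the probe's rate plus $I_u(rw)$ is at most $\psi(2\cdot4^{(2s-r)w})\le(2s-r)w+1$. Hence
$$I_u(rw)\le\varphi_u(r)+g+1,\qquad1\le r\le2s,\tag{A2}$$
where the case $r=2s$ follows from the power constraint alone. At receiver 3,
$$sw-g+I_{12}(0)\le I_{123}(0)\le rw+I_3(rw)+I_{12}(rw).$$
With (A2), this gives
$$I_{12}(0)-I_{12}(rw)\le sw-\varphi_1(r)+2g+1.\tag{A3}$$

Put $\bar I=(I_1+I_2)/2$. We have $\bar I(0)\ge sw-g$, and by (R1) the decrements of $\bar I$ are at most those of $I_{12}$. So (A2) and (A3) give
$$-3g-1\le\bar I(rw)-\varphi_1(r)\le g+1,\qquad1\le r\le2s.\tag{A4}$$
Taking $r=2s$ in (A3), and using $I_{12}(2sw)\le1$, also gives
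$$I_{12}(0)-\bar I(0)\le3g+2.\tag{A5}$$

Let $y_h=\bar I(h/2)-\bar I((h+1)/2)$, and define $z_h$ in the same way from $I_{12}$. Then $z_h\ge y_h$. We claim that also $z_{h+1}\ge y_h$.

For independent vectors, the Fisher information satisfies $\mathcal J(A+B)\le\frac14(\mathcal J(A)+\mathcal J(B))$ [18]. Apply this to $X_1^n$ and $X_2^n$, each with independent Gaussian noise of variance $\tau$ added. Integrate over $t\le\tau\le2t$ by de Bruijn's identity. Writing $Z_t$ for white Gaussian noise of variance $t$, we obtain
$$h(X_1^n+X_2^n+Z_{4t})-h(X_1^n+X_2^n+Z_{2t})\le\tfrac12\sum_{u=1}^2\big[h(X_u^n+Z_{2t})-h(X_u^n+Z_t)\big].$$
With $t=2^h$, after division by $n$ this reads $\frac12-z_{h+1}\le\frac12-y_h$, which proves the claim.

Since $I_{12}\ge\bar I$, it follows from (A5) that
$$\sum_h(y_h-y_{h+1})^+\le\sum_h(z_h-y_h)\le3g+2.$$
Each slab contains $2w$ of the terms $y_h$. By (A4), every even slab contains a term that is at least $\frac12-(2g+1)/w$. The odd slab after it contains a term that is at most $(2g+1)/w$. There are $s-1$ disjoint pairs of this kind, so
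$$3g+2\ge(s-1)\Big(\frac12-\frac{4g+2}{w}\Big)\ge\frac{s-1}2-g-\frac12.$$
Thus $g\ge(s-6)/8\ge K/48-1$. ■
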